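# Why Adversarial Interaction Removes Turing's Diffusive Threshold: Sharp Laws for Large Random Reaction-Diffusion Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Turing instability requires diffusivities whose ratio exceeds a threshold $D^*$. Haas and Goldstein asked whether this threshold falls as the number $N$ of randomly interacting species grows, and gave numerical evidence for $N\le 6$. We answer the question as $N\to\infty$ for Gaussian Jacobians. Echoing an idea from adversarial learning, we split the Jacobian into a gradient part and an adversarial part, balanced by a correlation $\tau$. Either part alone preserves homogeneity. When both are present, there are two regimes. If self-regulation is weaker than May's stability bound and the Jacobian is conditioned to be stable, then $D^*=1+e^{-\Theta(\sqrt N)}$. If self-regulation exceeds the bound by a relative margin $\epsilon$, the threshold stays away from one, and $D^*-1\sim\pi\sqrt{8\epsilon}/(1-\tau)$ as $N\to\infty$ and then $\epsilon\to0$. The lower bounds cover stationary and oscillatory instabilities. The upper bounds are attained by stationary instabilities with only two distinct diffusivities.

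## 1 Introduction

In this paper, we determine how unequal the diffusivities of a large random system must be before diffusion can destabilize its homogeneous equilibrium.

Turing (1952) showed that diffusion can destabilize a stable reaction. With two species, this takes either very different diffusivities or finely tuned kinetics (Pearson and Horsthemke 1989). Molecules of similar size diffuse at similar rates, so this requirement is an old objection to the theory. Haas and Goldstein (2021) asked whether it weakens when there are more species. In the spirit of May (1972), they sampled random stable Jacobians and found that small thresholds become more likely as $N$ increases to six. This left open whether the threshold tends to one, how fast, and under what conditions.

Our adversarial framing comes from Rout (2021). That paper argues that gradient dynamics preserve homogeneity, whereas adding an adversary to an over-parameterized system lets a very small diffusive term break it. Its analysis separates reaction from diffusion and controls the former through the least eigenvalue of a Gram matrix. We find a similar picture in chemical kinetics, without relying on that paper's theorems. Our main finding is the following.

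> *When many species interact through both a gradient part and an adversarial part, a Gram matrix of the kinetics can be almost singular although the kinetics are stable. A small difference between two diffusivities then suffices for a Turing instability.*

Let $\mu\geq 0$ be the strength of self-regulation, and let $\tau\in(-1,1)$ be the correlation between reciprocal interactions. May's stability bound is then $\mu=1+\tau$. We prove that the following hold with probability tending to one.

| Regime | Diffusive threshold |
|---|---|
| $\mu<1+\tau$, conditioned on stability | $D^*=1+e^{-\Theta(\sqrt N)}$ |
| any fixed $\mu>1+\tau$ | $D^*$ is bounded away from $1$ |
| $\mu=(1+\tau)(1+\epsilon)$ with $\epsilon$ small | $D^*=1+(1+o_\epsilon(1))\,\pi\sqrt{8\epsilon}/(1-\tau)$ |
| $\mu>\sqrt{2(1+\tau)}$ | $D^*=\infty$ |

The case $\mu=\tau=0$ is the Gaussian counterpart of the experiment of Haas and Goldstein. The last row follows from a known criterion. To our knowledge, the two asymptotic laws are new, as is the conclusion that $D^*\to1$ in the first regime. Appendix A discusses further related work.

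## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{spr}$ for the spectral radius. A bar denotes entrywise conjugation, and $\log_+=\max(\log,0)$. A matrix is *stable* if all its eigenvalues have negative real part. A *contrast* is a real diagonal matrix $S$ with $\|S\|\le1$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$. Positive constants $c,C$ may change between lines and never depend on $N$.

**Problem Setup.** Let $\Xi$ be an $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. For $\tau\in[-1,1]$ and $\mu\ge0$, put

$$
G=\underbrace{\sqrt{1+\tau}\;\frac{\Xi+\Xi^T}{2}}_{\text{gradient part}}+\underbrace{\sqrt{1-\tau}\;\frac{\Xi-\Xi^T}{2}}_{\text{adversarial part}},\qquad A=G-\mu I .
$$

A symmetric Jacobian is that of a gradient flow. An antisymmetric one describes zero-sum interaction, in which a species that promotes another is inhibited by it. The matrix $G$ belongs to the real elliptic ensemble: $\mathbb E G_{ij}^2=1/N$ and $\mathbb E G_{ij}G_{ji}=\tau/N$ for $i\ne j$.

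The law of $A$ is *invariant*, meaning that it is unchanged by $A\mapsto OAO^T$ for every orthogonal $O$. It remains invariant after conditioning on stability.

### 2.1 Revisiting the Diffusive Threshold

Near a homogeneous equilibrium, a reaction-diffusion system reads

$$\partial_t u=Au+D\nabla^2u,\qquad D=\operatorname{diag}(d_1,\dots,d_N),\quad d_j>0 .$$

A mode with wave number $k$ evolves under $A-k^2D$. We absorb $k^2$ into $D$.

**Definition 1.** *The diffusive threshold of a stable matrix $A$ is*

$$D^*=\inf\left\{\frac{\max_jd_j}{\min_jd_j}\;:\;A-D\text{ has an eigenvalue with positive real part}\right\},$$

*with $\inf\emptyset=\infty$. The instability is stationary if that eigenvalue is real.*

### 2.2 The Gram Matrix of the Kinetics

Let $R(z)=(z-A)^{-1}$. The least eigenvalue of the Gram matrix $(z-A)^*(z-A)$ is $\|R(z)\|^{-2}$. We measure its degeneracy by the Kreiss constant (Trefethen and Embree 2005),

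$$\mathcal K=\sup_{\operatorname{Re}z>0}\;\operatorname{Re}z\;\|R(z)\| .$$

## 3 Theoretical Analysis

### 3.1 Warm-Up: Kinetics Without an Adversary

We first record when homogeneity cannot be broken. The criterion $A+A^T\preceq0$ below is due to Neubert, Caswell and Murray (2002).

**Theorem 1.** (Persistence of Homogeneity) *Every stable real matrix satisfies $D^*\ge1+2/\mathcal K$. If $A+A^T\preceq0$, then $D^*=\infty$. In our ensemble, this holds for every stable $A$ when $\tau=\pm1$, and w.h.p. when $\mu>\sqrt{2(1+\tau)}$.*

*Proof.* We use the following lemma, which also serves in the main results.

**Lemma 1.** *Let $A$ be real and stable.*

*(a) Suppose $A-D$ has an eigenvalue with positive real part, and put $t=(d_{\max}-d_{\min})/(d_{\max}+d_{\min})$. Then there are a contrast $S$ and a point $z$ with $\operatorname{Re}z>0$ such that*
$$t\,\operatorname{Re}z\;\operatorname{spr}(SR(z))\ge1 .$$

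*(b) Suppose $z>0$, $S$ is a contrast, and $SR(z)$ has a real eigenvalue $\nu>1/z$. Then $D^*\le1+2/(z\nu-1)$, through stationary instabilities.*

*Proof.* For (a), write $D=\kappa(I+tS)$ with $\kappa=(d_{\max}+d_{\min})/2$. Let $(A-D)x=\lambda x$ with $\operatorname{Re}\lambda>0$, and put $z=\kappa+\lambda$. Then $y=(z-A)x$ is nonzero and satisfies $y=-\kappa tSR(z)y$. Since $\kappa\le\operatorname{Re}z$, the claim follows.

For (b), let $SR(z)y=\nu y$ and $x=R(z)y$. Then $(A+S/\nu)x=zx$. For $1/\nu<\kappa<z$, the diagonal matrix $D=\kappa I-S/\nu$ is positive, and $(A-D)x=(z-\kappa)x$. Its ratio is at most $(\kappa\nu+1)/(\kappa\nu-1)$. Let $\kappa\uparrow z$. $\square$

By part (a), an instability requires $t\mathcal K\ge1$. The first claim follows from

$$\frac{d_{\max}}{d_{\min}}-1=\frac{2t}{1-t}\ge2t. \tag{1}$$

If $A+A^T\preceq0$, then $\operatorname{Re}x^*(z-A)x\ge\operatorname{Re}z\,\|x\|^2$, so $\mathcal K\le1$. As $t<1$, no instability exists. The cases $\tau=\pm1$ are immediate. Finally, the largest eigenvalue of $(G+G^T)/2$ tends to the semicircle edge $\sqrt{2(1+\tau)}$. $\square$

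### 3.2 Main Result: Collapse of the Threshold

From now on, $\tau\in(-1,1)$ is fixed.

**Theorem 2.** (Collapse of the Threshold) *Fix $0\le\mu<1+\tau$, and condition $A$ to be stable. There are constants $c,C>0$ such that w.h.p.*

$$e^{-C\sqrt N}\le D^*-1\le e^{-c\sqrt N}.$$

*The upper bound is achieved by a stationary instability with two distinct diffusivities.*

*Proof.* All probabilities in this proof are conditional on stability. We first estimate the resolvent and then choose the diffusivities.

#### Reaction Term

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A$, and set

$$\chi(z)=\det(z-A),\qquad r=\sqrt{\frac{1-\tau^2}{N}},\qquad Q(x+iy)=\frac{(x+\mu)^2}{1+\tau}+\frac{y^2}{1-\tau}.$$

We recall two facts about the unconditioned ensemble. Both come from the real Schur decomposition (Lehmann and Sommers 1991; Edelman 1997; Forrester and Nagao 2008).

**Remark 1.** *The coefficient vector of $\chi$ has a Lebesgue density proportional to $\prod_iw(\lambda_i)$, where*

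$$w(z)^2=e^{-NQ(z)}\,e^{2y^2/r^2}\operatorname{erfc}\big(\sqrt2\,|y|/r\big),\qquad y=\operatorname{Im}z .$$

The usual formula for the eigenvalues has the extra factor $2^l\prod_{i<j}|\lambda_i-\lambda_j|$, where $l$ counts conjugate pairs. This factor is the Jacobian of the map from roots to coefficients.

**Remark 2.** *Given its eigenvalues, $A$ is orthogonally similar to a block upper triangular matrix $T$ with the following law. A real eigenvalue gives a $1\times1$ diagonal block. A pair $x\pm iy$ gives a block $\begin{pmatrix}x&a\\-b&x\end{pmatrix}$ with $ab=y^2$, where $\theta=|a-b|$ has density proportional to*
$$\theta\,(\theta^2+4y^2)^{-1/2}e^{-\theta^2/(2r^2)} .$$
*The entries above the blocks are $\mathcal N(0,r^2)$. These entries and the variables $\theta$ are all independent.*

Stability depends only on the eigenvalues, so Remark 2 survives the conditioning. The density of $\theta$ is a Rayleigh density times a decreasing function. Hence $\mathbb E\theta^2\le2r^2$.

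The conditioning crowds the eigenvalues against the imaginary axis. The next lemma, proved in Appendix B.1, quantifies this at the scale $r$.

**Lemma 2.** *The following hold w.h.p.*

*(a) $\|A\|\le N^2$, and $|\lambda_i-\lambda_j|\ge N^{-9}$ for $i\ne j$.*

*(b) For every $t>0$, each disc of radius $t$ contains at most $C(Nt+\log N)$ eigenvalues.*

*(c) $\sum_i\log_+\big(r/|N^{-1}-\lambda_i|\big)\ge c\sqrt N$.*

We deduce that w.h.p.

$$\|R(1/N)\|\ge e^{c\sqrt N}\qquad\text{and}\qquad\mathcal K\le e^{C\sqrt N}. \tag{2}$$

Let $B_j$ be the diagonal blocks of $T$, and put $R_j=(z-B_j)^{-1}$. Split a row $\xi$ of $(z-T)^{-1}$ into blocks $\xi_j$. After its first nonzero block, it satisfies

$$\xi_j=\Big(\sum_{i<j}\xi_iT_{ij}\Big)R_j. \tag{3}$$

*First bound in (2).* Take $z=1/N$ and the first row, and condition on the diagonal blocks. The bracket in (3) equals $r\|\xi_{<j}\|$ times a standard real Gaussian vector that is independent of the earlier columns. Also $\|R_j\|\ge1/|z-\lambda_{(j)}|$, where $\lambda_{(j)}$ is an eigenvalue of $B_j$. Projecting the Gaussian vector on the leading left singular vector of $R_j$ gives

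$$\|\xi_{\le j}\|^2\ge\|\xi_{<j}\|^2\left(1+\frac{r^2g_j^2}{|z-\lambda_{(j)}|^2}\right),$$

with independent standard Gaussians $g_j$.

Put $\ell_j=\log_+(r/|z-\lambda_{(j)}|)$, so that $0\le\ell_j\le\log N$. By Lemma 2(a), $\|\xi_1\|\ge1/(2N^2)$. Therefore

$$\log\|R(z)\|\ge-C\log N+\sum_{j\ge2}\ell_j\,\mathbf 1_{\{|g_j|\ge1\}} .$$

Conjugate eigenvalues are equidistant from $z$, so Lemma 2(c) gives $\sum_{j\ge2}\ell_j\ge c\sqrt N$. The random sum has mean at least $0.3\sum_{j\ge2}\ell_j$ and variance at most $\log N\sum_{j\ge2}\ell_j$. Chebyshev's inequality proves the bound.

*Second bound in (2).* Let $z$ be any point outside the spectrum, and take expectations given the eigenvalues. By (3), each further block multiplies the expected squared norm of a row by $1+r^2\mathbb E\|R_j\|_F^2$. Summing over the rows and telescoping,

$$1+r^2\,\mathbb E\|R(z)\|_F^2=\prod_j\big(1+r^2\,\mathbb E\|R_j\|_F^2\big).$$

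A block with eigenvalues $\lambda,\bar\lambda$ has

$$\|R_j\|_F^2=\frac{|z-\lambda|^2+|z-\bar\lambda|^2+\theta^2}{|z-\lambda|^2\,|z-\bar\lambda|^2}.$$

Since $\mathbb E\theta^2\le2r^2$, we obtain

$$r^2\,\mathbb E\|R(z)\|_F^2\le\prod_{i=1}^N\left(1+\frac{2r^2}{|z-\lambda_i|^2}\right). \tag{4}$$

Put $\varrho=N^{-11}$, and let $z$ be at distance $\varrho$ from an eigenvalue. By Lemma 2(a), no eigenvalue is closer. By Lemma 2(b), the logarithm of the right side of (4) is at most

$$\int_\varrho^\infty C(Nt+\log N)\,\frac{4r^2}{t(t^2+2r^2)}\,dt\le C(Nr+\log^2N)\le C\sqrt N .$$

The spectral projection $\Pi_i$ at $\lambda_i$ is the contour integral of $R/(2\pi i)$ over $|z-\lambda_i|=\varrho$. Hence $\mathbb E\sum_i\|\Pi_i\|\le e^{C\sqrt N}$. Moreover, $R(z)=\sum_i\Pi_i/(z-\lambda_i)$, and $|z-\lambda_i|\ge\operatorname{Re}z$ by stability. Thus $\mathcal K\le\sum_i\|\Pi_i\|$, and Markov's inequality completes (2).

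The lower bound of Theorem 2 now follows from Theorem 1.

#### Diffusion Term

A large resolvent shows that some small perturbation destabilizes $A$. Diffusion, however, supplies only real diagonal perturbations. The next lemma shows that this restriction costs a factor $\pi/2$.

**Definition 2.** *A complex $N\times N$ matrix $X$ is $\gamma$-thin if $\|X\|\le1$, at most $\gamma N$ of its singular values exceed $\gamma$, and $\|X^2\|,\|\bar XX\|\le\gamma$.*

**Lemma 3.** *For every $\eta\in(0,1/10)$ there is $\gamma>0$ with the following property. Let $X$ be a random matrix with an invariant law. Outside an event of probability $o(1)$, whenever $X$ is $\gamma$-thin:*

*(a) $\|(SX)^{k+1}\|\le(2/\pi+\eta)^k$ for all contrasts $S$ and all integers $k\ge0$.*

*(b) If $X$ is real and $\|X\|=1$, there is a contrast $S$ with diagonal entries $\pm1$ such that $SX$ has a real eigenvalue at least $2/\pi-\eta$.*

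The proof is in Appendix B.2. To apply it, let $z$ be the smallest maximizer of $\|R\|$ on $J=[N^{-1},N^{-1}+N^{-2}]$, and put $X=R(z)/\|R(z)\|$. Orthogonal conjugation does not change $z$, so $X$ has an invariant law. By (2), $\|R(z)\|\ge e^{c\sqrt N}$ w.h.p. We check that $X$ is w.h.p. $\gamma$-thin for every fixed $\gamma$.

Suppose that $k$ singular values of $X$ exceed $\gamma$. Since $|z-\lambda_i|\ge1/N$,

$$N^{-N}\le|\det(z-A)|\le\big(\gamma^{-1}e^{-c\sqrt N}\big)^k(2N^2)^N .$$

Thus $k=O(\sqrt N\log N)$.

Next, $|\chi|$ varies on $J$ by a factor of at most $(1+1/N)^N\le e$, and $|\chi'/\chi|\le N^2$ there. The matrix $\chi R$ is a polynomial of degree $N-1$. Markov's inequality for derivatives of polynomials gives

$$\|(\chi R)'(z)\|\le\frac{2N^2}{|J|}\max_J\|\chi R\|\le2eN^4|\chi(z)|\,\|R(z)\| .$$

Since $R^2=-R'$, it follows that $\|R(z)^2\|\le7N^4\|R(z)\|$. Hence $\|X^2\|\le7N^4e^{-c\sqrt N}$, and $\bar X=X$.

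Lemma 3(b) now provides a sign matrix $S$ such that $SR(z)$ has a real eigenvalue $\nu\ge\|R(z)\|/2$. By Lemma 1(b),

$$D^*-1\le\frac{2}{e^{c\sqrt N}/(2N)-1}.$$

Decreasing $c$ finishes the proof. $\square$

### 3.3 Main Result: The Square-Root Law

Above May's bound, no conditioning is needed and the threshold no longer collapses.

**Theorem 3.** (Square-Root Law) *Let $\mu=(1+\tau)(1+\epsilon)$.*

*(a) For every fixed $\epsilon>0$ there is $c>0$ such that w.h.p. $A$ is stable and $D^*\ge1+c$.*

*(b) For every $\eta>0$ there is $\epsilon_0>0$ such that, for every fixed $\epsilon\in(0,\epsilon_0)$, w.h.p.*

$$(1-\eta)\,\frac{\pi\sqrt{8\epsilon}}{1-\tau}\;\le\;D^*-1\;\le\;(1+\eta)\,\frac{\pi\sqrt{8\epsilon}}{1-\tau}.$$

*The upper bound is achieved by a stationary instability with two distinct diffusivities.*

*Proof.* We follow the same two steps.

#### Reaction Term

The following estimates are proved in Appendix B.3.

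**Lemma 4.** *There is a continuous function $s(\zeta)\ge|\zeta|-2$, positive for $\operatorname{Re}\zeta>1+\tau$, with these properties.*

*(a) For each $\xi>0$, $s(\zeta)\|(\zeta-G)^{-1}\|\to1$ in probability, uniformly on $\operatorname{Re}\zeta\ge1+\tau+\xi$.*

*(b) For fixed $\zeta$ with $\operatorname{Re}\zeta=1+\tau+\xi$ and $\xi>0$, w.h.p. $\|(\zeta-G)^{-1}\|_F^2\le2N/\xi$.*

*(c) Put $s_*(\xi)=\inf\{s(\zeta):\operatorname{Re}\zeta\ge1+\tau+\xi\}$. Then $s_*(\xi)\ge c\min(\xi,\xi^{3/2})$. As $\xi\downarrow0$,*

$$s_*(\xi)\sim s(1+\tau+\xi)\sim c_\tau\xi^{3/2},\qquad c_\tau^2=\frac{32}{27(1-\tau)^2(1+\tau)} .$$

Put $\delta=(1+\tau)\epsilon$, and write $\xi=\delta+\operatorname{Re}z$. Note that $R(z)=(z+\mu-G)^{-1}$. By Lemma 4, w.h.p. $A$ is stable and

$$\operatorname{Re}z\,\|R(z)\|\le\frac{2\xi}{s_*(\xi)}\le C\max(1,\xi^{-1/2})\qquad\text{for all }\operatorname{Re}z\ge0. \tag{5}$$

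Here and below, $C$ does not depend on $\delta$. Since $\xi\ge\delta$, the constant $\mathcal K$ is bounded, and part (a) follows from Theorem 1.

#### Diffusion Term

It suffices to prove (b) with $O(\eta)$ in place of $\eta$, for small $\eta$. The constant arises from a minimum attained at $\xi=3\delta$:

$$\Lambda:=\min_{\xi>\delta}\frac{\pi c_\tau\xi^{3/2}}{\xi-\delta}=\frac{3\sqrt3}{2}\,\pi c_\tau\sqrt\delta=\frac{\pi\sqrt{8\epsilon}}{1-\tau}. \tag{6}$$

*Lower bound.* Consider an instability with ratio at most $1+2\Lambda$. Take $t,S,z$ from Lemma 1(a). By (1), $t\le\Lambda=O(\sqrt\delta)$.

For small $\delta$, (5) then forces $\xi\le L\delta$, with $L$ independent of $\delta$. It follows that $\|R(z)\|\ge1/(t\operatorname{Re}z)\ge1$, and so $|z+\mu|\le4$ by Lemma 4. Thus $z$ lies in the deterministic compact set

$$Z=\{z:0\le\operatorname{Re}z\le L\delta,\ |z+\mu|\le4\}.$$

On $Z$, define $X(z)=(1-\eta)c_\tau\xi^{3/2}R(z)$. For small $\delta$, Lemma 4 gives $\|X(z)\|\le1$ w.h.p. It also gives $\|X(z)\|_F^2\le C\delta^2N$ w.h.p. at each fixed $z$.

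Cauchy's estimate on discs of radius $\xi/2$ yields $\|R'\|\le C\xi^{-5/2}$ on the vertical line through $z$. We have $R(z)^2=-R'(z)$. By the resolvent identity, $R(\bar z)R(z)$ is the average of $-R'$ over the segment from $\bar z$ to $z$. Hence

$$\|X(z)^2\|\le C\sqrt\delta,\qquad\|\overline{X(z)}X(z)\|\le C\sqrt\delta .$$

So for small $\delta$, each $X(z)$ is w.h.p. $\gamma$-thin, with $\gamma$ as in Lemma 3.

Choose $k$ so that $\big(2(2/\pi+\eta)^k\big)^{1/(k+1)}\le2/\pi+2\eta$. W.h.p. the map $z\mapsto(SX(z))^{k+1}$ is Lipschitz on $Z$, with a constant independent of $N$ and $S$. Apply Lemma 3(a) on a sufficiently fine finite net of $Z$, independent of $N$. We find that w.h.p.

$$\operatorname{spr}(SX(z))\le2/\pi+2\eta\qquad\text{for all }z\in Z\text{ and all contrasts }S .$$

Lemma 1(a) and (6) now give

$$2t\ge\frac{2(1-\eta)c_\tau\xi^{3/2}}{(2/\pi+2\eta)(\xi-\delta)}\ge(1-O(\eta))\Lambda .$$

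By (1), this is the lower bound.

*Upper bound.* Take $z=2\delta$ and $X=R(z)/\|R(z)\|$. For small $\delta$, Lemma 4 shows that w.h.p.

$$\|R(z)\|=\frac{1+O(\eta)}{c_\tau(3\delta)^{3/2}} .$$

Thus $X$ is a bounded multiple of $X(2\delta)$, and the estimates above show that it is $\gamma$-thin for small $\delta$. Lemma 3(b) provides a sign matrix $S$ and a real eigenvalue $\nu\ge(2/\pi-\eta)\|R(z)\|$ of $SR(z)$. Then $z\nu\ge(1-O(\eta))\,2/\Lambda$. For small $\delta$, Lemma 1(b) gives $D^*-1\le(1+O(\eta))\Lambda$. $\square$

## 4 Discussion of Insights from Analysis

Both kinds of interaction are needed. In Theorem 2, amplification comes from the triangular entries in Remark 2. Their variance $(1+\tau)(1-\tau)/N$ is proportional to the product of the gradient and adversarial variances. In Theorem 3, at a given small relative margin, $D^*-1$ is inversely proportional to the adversarial variance.

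The proofs also say which species should diffuse slowly. Take the left and right singular vectors of $z-A$ for its least singular value. A species is slow if its coordinates in these two vectors have the same sign, and fast otherwise. The two groups play the roles of the short-range activator and the long-range inhibitor. Near May's bound, neither further diffusivities nor oscillatory modes improve on this rule at leading order.

As Definition 1 allows, the diffusivities are chosen with knowledge of $A$. This matters. Gibbs et al. (2018) found that multiplying a large random stable matrix by an independent positive diagonal matrix typically preserves stability. In contrast, the matrices of Theorem 3(b) satisfy $\det(D'-A)=0$ for some positive diagonal $D'$. Expanding this determinant shows that $-A$ has a negative principal minor. So throughout an interval of $\mu$ above May's bound, a typical stable community contains an unstable subcommunity.

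## 5 Conclusion & Future Work

For Gaussian kinetics, the diffusive threshold disappears as $N\to\infty$ below May's bound and persists above it. We identified the order of the exponent in the first regime, and the exact leading constant near the bound in the second.

Our proofs use orthogonal invariance, so they do not cover non-Gaussian entries such as those sampled by Haas and Goldstein. We have not treated the boundary case $\mu=1+\tau$, or located the exact value of $\mu$ at which $D^*$ becomes infinite. The results concern linear instability, and the growth rates constructed in Theorem 2 are at most of order $1/N$. Which patterns emerge depends on the nonlinear terms.

## 6 Broader Impact

This work is theoretical. It suggests that similar diffusivities alone are not a reason to rule out a Turing mechanism in a large reaction network.

# Appendix

## A More Related Works

### A.1 Many-Species Reaction-Diffusion Systems

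The stability bound $1+\tau$ comes from the elliptic law (Sommers et al. 1988; Allesina and Tang 2012). Baron and Galla (2020) showed that dispersal can destabilize large random ecosystems with trophic structure. Piskovsky and Maini (2024) also study Turing instabilities in large random systems. For a given Jacobian, Villar-Sepúlveda and Champneys (2023) give conditions for the existence of destabilizing diffusivities. Our subject is the least ratio that such diffusivities can have. The split of a game Jacobian into symmetric and antisymmetric parts appears in Balduzzi et al. (2018).

### A.2 Random Matrix Methods

Recursion (3) and its product formulas adapt those of Chalker and Mehlig (1998) and Bourgade and Dubach (2020). Armstrong, Serfaty and Zeitouni (2014) studied the macroscopic accumulation of Ginibre eigenvalues on a wall. Lemma 2 needs information at scale $N^{-1/2}$, which we obtain by resampling roots and using weighted polynomials, in the spirit of Ameur (2018). The first step of Lemma 3 is Milman's concentration-and-net argument for Dvoretzky's theorem. For $\tau=0$, the exponent $3/2$ in Lemma 4 is known; see Cipolloni, Erdős and Schröder (2020).

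## B Technical Proofs

### B.1 Proof of Lemma 2

Let $\mathbb H=\{\operatorname{Re}z\le0\}$ and $\varrho=N^{-11}$.

**Step 1: The norm.** If every entry of $G+3I$ has modulus at most $1/(2N)$, then $A$ is stable. This event has unconditional probability at least $e^{-CN^2\log N}$. For large $N$, the event $\|A\|>N^2$ forces an entry of $G$ to exceed $N/2$ in modulus, which has probability at most $e^{-cN^3}$. So $\|A\|\le N^2$ w.h.p. after conditioning.

**Step 2: Weighted polynomials.** For a nonzero polynomial $P$ of degree at most $N$, put

$$f_P=|P|e^{-NQ/2},\qquad m(P)=\max_{\mathbb H}f_P .$$

For $z_0$ in a fixed bounded subset of $\mathbb H$, we claim that

$$|P(z)|\le m(P)\exp\big(NQ(z_0)/2+CN|z-z_0|\big)\qquad(z\in\mathbb C). \tag{7}$$

Put $\zeta=z-z_0+1$. The disc $|\zeta|\le1$ lies in $\mathbb H$, and there (7) follows from the Lipschitz continuity of $Q$. On its boundary, $Q/2=\operatorname{Re}h(1/\zeta)$ for a quadratic polynomial $h$ with bounded coefficients. The maximum principle for $P(z)\zeta^{-N}e^{-Nh(1/\zeta)}$ gives

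$$|P(z)|\le m(P)\,|\zeta|^Ne^{N\operatorname{Re}h(1/\zeta)}\qquad(|\zeta|\ge1).$$

Both $\log|\zeta|$ and $|1/\zeta-1|$ are at most $|z-z_0|$ in this region. This proves (7).

Take $z_0=0$. Since $Q$ grows quadratically, there is a constant $L\ge1$ with

$$f_P(z)\le m(P)e^{-N|z|}\qquad(|z|\ge L). \tag{8}$$

In particular, $m(P)$ is attained in $|z|\le L$. By (7) and Cauchy's estimate at radius $1/N$, the function $f_P$ is $CNm(P)$-Lipschitz on $\mathbb H\cap\{|z|\le L+1\}$.

**Step 3: Resampling a quadratic factor.** Fix a real monic polynomial $P$ of degree $N-2$ with roots in $\mathbb H$. On real monic quadratics $q$ with roots $\lambda,\lambda'\in\mathbb H$, consider the measure

$$M_P(dq)=|P(\lambda)P(\lambda')|\,w(\lambda)w(\lambda')\,dq .$$

Here $dq$ is Lebesgue measure on the coefficients. It equals $4y\,dx\,dy$ for roots $x\pm iy$ with $y>0$, and $|\lambda-\lambda'|\,d\lambda\,d\lambda'$ for ordered real roots. Standard bounds on $\operatorname{erfc}$ give

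$$\frac{c\,e^{-NQ(z)}}{1+\sqrt N|\operatorname{Im}z|}\le w(z)^2\le e^{-NQ(z)} .$$

By Step 2 and conjugation symmetry, $f_P\ge m(P)/2$ on a quarter disc of radius $c/N$ in the upper half of $\mathbb H$. So the total mass of $M_P$ is at least $cN^{-4}m(P)^2$.

Call $q$ *bad* if one of its roots $\lambda$ has any of these properties:

1. $|\lambda|>L$;
2. $f_P(\lambda)<N^{-9}m(P)$;
3. $\lambda$ is within $N^{-9}$ of another root of $qP$.

By (8), the first case has mass at most $Ce^{-N/2}m(P)^2$. Outside it, the second has mass at most $CN^{-9}m(P)^2$, and the third at most $CN^{-8}m(P)^2$. Thus bad quadratics carry a fraction at most $CN^{-4}$ of $M_P$, uniformly in $P$.

The map $(q,P)\mapsto qP$ has Jacobian $|P(\lambda)P(\lambda')|$, the modulus of the resultant. By Remark 1 and the area formula, for every measurable $\Phi\ge0$,

$$\mathbb E\sum_{q\mid\chi}\Phi(q,\chi/q)=C_N\int\Big(\prod_{P(\zeta)=0}w(\zeta)\Big)\int\Phi(q,P)\,M_P(dq)\,dP .$$

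The sum is over real monic quadratic divisors, the outer integral is over $P$ as above, and $C_N$ is a normalizing constant. Compare the indicator of badness with $\Phi=1$. There are at most $N^2$ divisors, so the expected number of bad ones is at most $CN^{-2}$. From now on we assume that there are none.

Every root of $\chi$ belongs to a real quadratic divisor, unless it is the only real root. Call that possible root *exceptional*, and the others *regular*. Every pair of roots includes a regular one, so all roots are $N^{-9}$-separated. This completes (a).

Let $\lambda$ be regular, with $\chi=qP$ and $q(\lambda)=0$. By (8), $m(\chi)\le Cm(P)$. Therefore

$$|\chi'(\lambda)|=|\lambda-\lambda'|\,|P(\lambda)|\ge cN^{-18}m(\chi)e^{NQ(\lambda)/2}. \tag{9}$$

**Step 4: Counting roots.** For $t\ge1/N$ and regular $\lambda$, apply Jensen's formula to $\chi(z)/(z-\lambda)$ on $|z-\lambda|\le2t$. By (7) and (9), at most $C(Nt+\log N)$ roots lie within $t$ of $\lambda$. A disc of radius $t$ that contains two roots lies in a disc of radius $2t$ about a regular root. This proves (b) for $t\ge1/N$. Smaller $t$ follow by monotonicity.

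**Step 5: Accumulation at the axis.** Let

$$\mathcal E=\left\{x+iy:\frac{(x+\mu)^2}{(1+\tau)^2}+\frac{y^2}{(1-\tau)^2}\le1\right\}.$$

The uniform probability measure $\nu_0$ on $\mathcal E$ is the equilibrium measure of $Q$ (Hiai and Petz 2000). That is, for a suitable constant, the function

$$V(z)=2\int\log|z-\zeta|\,d\nu_0(\zeta)+\text{const}$$

satisfies $V=Q$ on $\mathcal E$ and $V\le Q$ everywhere. Since $0\le\mu<1+\tau$, the origin is interior to $\mathcal E$.

Form $\tilde\chi$ from $\chi$ by replacing the exceptional root, if there is one, with a second copy of a regular root. Put

$$u=\frac2N\log\frac{|\tilde\chi|}{m(\chi)},\qquad z_0=\frac1N,\qquad e_N=\frac{C\log N}{N}.$$

On the circle of radius $\varrho$ about a regular root $\lambda$, separation gives $|\chi|\ge\varrho|\chi'(\lambda)|(1-N^{-2})^N$. On these circles $|\tilde\chi/\chi|\ge\varrho/(2N^2)$, while at $z_0$ we have $|\tilde\chi/\chi|\le CN$. Hence (9) and (7) give

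$$u\ge Q-e_N\ \text{ on these circles},\qquad u(z_0)\le Q(0)+e_N. \tag{10}$$

Let $\Omega$ be the exterior of the small discs bounded by these circles. The function $\psi=u-V+e_N$ is superharmonic on $\Omega$, extends harmonically to infinity, and is nonnegative on $\partial\Omega$. So $\psi\ge0$ on $\Omega$.

Fix $b>0$ so small that, for large $N$, the disc $|z-b-\varrho|\le b$ lies in $\mathcal E$. By stability, this disc also lies in $\Omega$. On it,

$$\nabla^2\psi=-\nabla^2Q=-\frac{4}{1-\tau^2}\le-4 .$$

The minimum principle gives $\psi\ge b^2-|z-b-\varrho|^2$ on the disc. Outside the disc this expression is negative, so the inequality holds on all of $\Omega$. Together with $\psi\ge0$, it yields

$$\psi(z)\ge2b\max(\operatorname{Re}z,0)-C/N\qquad(z\in\Omega,\ |z|\le2r). \tag{11}$$

Since $2N\varrho<r/2$, there is $r'\in[r/2,r]$ such that the circle $|z-z_0|=r'$ lies in $\Omega$. On this circle $V=Q$, with average at least $Q(0)-C/N$. Jensen's formula, (10) and (11) give

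$$\frac2N\sum_{\tilde\chi(\lambda)=0}\log_+\frac{r'}{|z_0-\lambda|}=\frac1{2\pi}\int_0^{2\pi}u(z_0+r'e^{i\phi})\,d\phi-u(z_0)\ge\frac{br}{\pi}-\frac{C\log N}{N},$$

where roots are counted with multiplicity. Passing from $\tilde\chi$ back to $\chi$ changes the sum by at most $\log N$. Replacing $r'$ by $r$ can only increase it. As $Nr=\sqrt{(1-\tau^2)N}$, this proves (c). $\square$

### B.2 Proof of Lemma 3

We choose $t>0$ small in terms of $\eta$, and then $\gamma$ small in terms of $t$. Let $g$ be a standard Gaussian vector in $\mathbb R^N$.

**Step 1: Random subspaces.** Let $W\subset\mathbb R^N$ be a random subspace whose law is invariant under orthogonal maps. We claim that, outside an event of probability $o(1)$, the condition $\dim W\le4\gamma N$ implies

$$\left|\sum_{j=1}^N|x_jy_j+x'_jy'_j|-\mathbb E_g\big|\langle g,x\rangle\langle g,y\rangle+\langle g,x'\rangle\langle g,y'\rangle\big|\right|\le t \tag{12}$$

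for all $x,y,x',y'$ in the unit ball of $W$.

Given its dimension, $W$ has the law of $OW_0$, with $W_0$ fixed and $O$ Haar distributed on $SO(N)$. Fix four vectors in the unit ball of $W_0$, and evaluate the sum in (12) at their images under $O$. Each row of $O$ has the law of $g/\|g\|$, which is independent of $\|g\|$, and $\mathbb E\|g\|^2=N$. So the mean of the sum is exactly the Gaussian expectation in (12).

By Cauchy–Schwarz, the sum is $4$-Lipschitz in $O$ for the Frobenius norm. Concentration on $SO(N)$ (Meckes 2019) bounds the probability of a deviation greater than $t/2$ by $2e^{-cNt^2}$.

Both terms in (12) are $1$-Lipschitz in each of the four vectors. It therefore suffices to control quadruples from a $t/16$-net of the unit ball. There are at most $(1+32/t)^{16\gamma N}$ of them. A union bound proves the claim for small $\gamma$.

**Step 2: Proof of (a).** Write a singular value decomposition $X=V\Sigma U^*$, with the singular values in decreasing order. Let $\mathcal U$ and $\mathcal V$ be the spans of the columns of $U$ and $V$ whose singular values exceed $t^2$. Let $W$ be spanned by the real and imaginary parts of the vectors in $\mathcal U+\mathcal V$. The law of $W$ is invariant. If $X$ is $\gamma$-thin and $\gamma\le t^2$, then $\dim W\le4\gamma N$. So we may assume (12).

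Unit vectors $x\in\mathcal U$ and $y\in\mathcal V$ can be written as $x=X^*a$ and $y=Xb$, with $\|a\|,\|b\|\le t^{-2}$. Thus

$$|x^*y|=|a^*X^2b|\le\gamma t^{-4},\qquad|x^Ty|=|a^T\bar XXb|\le\gamma t^{-4}. \tag{13}$$

In particular, $|\langle\operatorname{Re}x,\operatorname{Re}y\rangle|$ and $|\langle\operatorname{Im}x,\operatorname{Im}y\rangle|$ are at most $\gamma t^{-4}$.

For real vectors $p,q$, splitting $q$ into parts parallel and orthogonal to $p$ gives

$$\mathbb E|\langle g,p\rangle\langle g,q\rangle|\le\frac2\pi\|p\|\|q\|+|\langle p,q\rangle| .$$

Apply this to the real parts and to the imaginary parts of $x,y$. By (12) and Cauchy–Schwarz, every contrast $S$ satisfies

$$\operatorname{Re}x^*Sy\le\sum_j|\operatorname{Re}(\bar x_jy_j)|\le\frac2\pi+2\gamma t^{-4}+t\le\frac2\pi+2t .$$

Put $Y=\Sigma^{1/2}U^*SV\Sigma^{1/2}$. Replacing the singular values at most $t^2$ by zero changes $Y$ by at most $2t$ in norm. Hence

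$$\|Y\|\le2/\pi+4t. \tag{14}$$

Part (a) follows from the identity $(SX)^{k+1}=SV\Sigma^{1/2}Y^k\Sigma^{1/2}U^*$.

**Step 3: Proof of (b).** Take $U,V$ real, with first columns $u,v$. Choose $S_{jj}=\pm1$ so that $S_{jj}u_jv_j=|u_jv_j|$.

Let $x\in\mathcal U\cap u^\perp$ and $y\in\mathcal V\cap v^\perp$ be real unit vectors. By (13), the Gram matrix of $u,v,x,y$ is entrywise within $\gamma t^{-4}$ of the identity. Independent standard Gaussians satisfy

$$\mathbb E|g_1g_2|=\frac2\pi,\qquad\mathbb E|g_1g_2+g_3g_4|=\sqrt{\frac2\pi}\;\mathbb E\sqrt{g_1^2+g_3^2}=1 .$$

These expectations are continuous in the covariance matrix. For small $\gamma$, (12) therefore gives

$$Y_{11}=\sum_j|u_jv_j|\ge\frac2\pi-2t,\qquad Y_{11}+x^TSy\le1+2t .$$

Let $Y'$ be $Y$ without its first row and column. The same truncation as in Step 2 gives $\|Y'\|\le1-2/\pi+6t\le0.4$. By (14) and the bound on $Y_{11}$, the rest of the first row and column has norm $O(\sqrt t)$. Thus

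$$\big\|Y-\big((2/\pi)\oplus Y'\big)\big\|=O(\sqrt t).$$

On the circle $|\zeta-2/\pi|=\eta$, the resolvent of $(2/\pi)\oplus Y'$ has norm at most $1/\eta$. For small $t$, the matrix $Y$ therefore has exactly one eigenvalue inside this circle, counted with multiplicity. That eigenvalue is real because $Y$ is real. Finally, $Y$ and $SX$ have the same nonzero eigenvalues. $\square$

### B.3 Proof of Lemma 4

**Step 1: The limiting operator.** Let $\ell_1,\ell_2$ be the creation operators on the full Fock space over $\mathbb C^2$. The operators $\mathfrak s_k=\ell_k+\ell_k^*$ are free semicircular elements. The vacuum state $\varphi$ is a faithful trace on the $C^*$-algebra that they generate. Put

$$\mathfrak g=\alpha\mathfrak s_1+i\beta\mathfrak s_2,\qquad\alpha=\sqrt{(1+\tau)/2},\qquad\beta=\sqrt{(1-\tau)/2}.$$

We use strong asymptotic freeness (Schultz 2005; Bandeira, Boedihardjo and van Handel 2023). It states that the norm and normalized trace of each polynomial in $G,G^T$ converge in probability to those of the same polynomial in $\mathfrak g,\mathfrak g^*$.

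Let $s(\zeta)$ be the minimum of the spectrum of $|\zeta-\mathfrak g|$. It follows that the least singular value of $\zeta-G$ tends to $s(\zeta)$. Both are $1$-Lipschitz in $\zeta$ and equal $|\zeta|+O(1)$ at infinity. This gives (a) once we know that $s$ is positive.

Write $\mathfrak g=L+M$, where $L=\alpha\ell_1+i\beta\ell_2$ and $M=\alpha\ell_1^*+i\beta\ell_2^*$. Then $\|L\|=\|M\|=1$ and $ML=\tau$. In particular, $s(\zeta)\ge|\zeta|-2$.

A point $\zeta$ outside the centered ellipse with semi-axes $1+\tau$ and $1-\tau$ has the form $\omega+\tau/\omega$ with $|\omega|>1$. Then

$$T:=\zeta-\mathfrak g=\omega\,(1-M/\omega)(1-L/\omega).$$

So $T$ is invertible and $s(\zeta)>0$. Both $M$ and $L^*$ annihilate the vacuum, so $\varphi(T^{-1})=1/\omega$.

**Step 2: The gap equation.** Write $\zeta=x+iy$ and $s=s(\zeta)$. For $0\le E<s$, put

$$H=\begin{pmatrix}0&T\\T^*&0\end{pmatrix},\qquad(\mathrm{id}\otimes\varphi)\big[(E-H)^{-1}\big]=\begin{pmatrix}g&h\\\bar h&g\end{pmatrix}.$$

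Here $g(E)=E\,\varphi\big((E^2-TT^*)^{-1}\big)$ is the Cauchy transform of the spectral measure of $H$. The equation for operator-valued semicircular elements (Mingo and Speicher 2017, Chapters 9–10) reads

$$\begin{pmatrix}g&h\\\bar h&g\end{pmatrix}^{-1}=\begin{pmatrix}E-g&-\zeta-\tau\bar h\\-\bar\zeta-\tau h&E-g\end{pmatrix}.$$

With $n=1/(|h|^2-g^2)$, it becomes

$$E=-(n-1)g,\qquad\zeta=-nh-\tau\bar h. \tag{15}$$

At $E=0$, we have $g=0$ and $n=n_0:=|\omega|^2>1$. For $E>0$, (15) shows that $n\ne1$, so $n>1$ by continuity. Solving for $h$ gives $g^2=B(n)$ and $E^2=F(n)$, where

$$B(n)=\frac{x^2}{(n+\tau)^2}+\frac{y^2}{(n-\tau)^2}-\frac1n,\qquad F(n)=(n-1)^2B(n).$$

Letting $E\to0$ in (15) yields $\varphi\big((TT^*)^{-1}\big)=1/(n_0-1)$. If $x=1+\tau+\xi$, then

$$\xi\le|\omega|+\frac{\tau}{|\omega|}-(1+\tau)\le2(|\omega|-1)\le n_0-1 .$$

By Step 1, $N^{-1}\|(\zeta-G)^{-1}\|_F^2\to1/(n_0-1)\le1/\xi$. This proves (b).

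**Step 3: The edge.** Let $\zeta\to1+\tau$ from outside the ellipse. Then $n_0\to1$. Uniformly on $[1,n_0]$,

$$B'(n)\to-b,\qquad b=\frac{1-\tau}{1+\tau}.$$

We have $B(n_0)=0$, whereas $B(n(E))>0$ for $E>0$. Hence $n(E)\in(1,n_0)$ for $0<E<s$. Since $E^2=F(n(E))$, the continuous function $n(E)$ is injective and therefore monotone. As $E\uparrow s$, it has a limit $n_*\in(1,n_0)$ with $F(n_*)=s^2$.

We claim that $F'(n_*)=0$. Otherwise $n(E)$, and hence $g(E)=-E/(n(E)-1)$, would continue analytically through $s$ with real values on the real axis. By Stieltjes inversion, the spectral measure of $H$ would vanish near $s$. This is impossible, because $s$ is in the spectrum of $H$ and $\varphi$ is faithful.

Thus $2B(n_*)+(n_*-1)B'(n_*)=0$. It follows that

$$B(n_*)\sim\frac b2(n_*-1),\qquad B(1)\sim\frac{3b}{2}(n_*-1),$$

and so

$$s(\zeta)^2=F(n_*)\sim\frac{4B(1)^3}{27b^2}.$$

If $x\ge1+\tau+\xi$, then $B(1)\ge2\xi/(1+\tau)$, with asymptotic equality at $\zeta=1+\tau+\xi$. Outside any neighborhood of $1+\tau$, the function $s$ is bounded below by a positive constant on $\operatorname{Re}\zeta\ge1+\tau$. This proves the asymptotics in (c). The bound $s_*(\xi)\ge c\min(\xi,\xi^{3/2})$ follows from these asymptotics, the positivity of $s$, and $s(\zeta)\ge|\zeta|-2$. $\square$
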